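# Is the Restriction in Best-of-Both-Worlds Exploration by Optimization Necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration by optimization (ExO) chooses the sampling distribution and loss estimator in partial monitoring by minimizing a one-round regret bound. Its best-of-both-worlds versions add a constraint that keeps the sampling probabilities above a multiple of the weights of Follow-the-Regularized-Leader. We ask whether the algorithm needs this constraint, or only its analysis does.

For non-degenerate globally observable games with a unique optimal action, the constraint can be deleted whenever that action has a positive *margin*, a quantity determined by the loss matrix. This holds for almost every loss matrix, for standard bandits, for dynamic pricing, and for games with two outcomes. With the Tsallis entropy, unrestricted ExO then has $O(\log T)$ stochastic regret. Its adversarial regret is $O(\sqrt T)$ in locally observable games and $O(T^{2/3})$ otherwise.

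The margin condition cannot be dropped. In a three-armed bandit with six loss vectors, exact ExO with the Shannon or Tsallis entropy has $\Omega(\sqrt T)$ stochastic regret for every nonincreasing $O(t^{-1/2})$ learning rate that starts small enough. In a four-armed bandit with seven loss vectors, exact ExO with the Shannon entropy satisfies $R^{\rm adv}_T(1+R^{\rm sto}_T\log T)=\Omega(T)$ for every nonincreasing learning rate of at most $1/64$, even an adaptive one.

## 1 Introduction

In partial monitoring (PM), a learner is charged losses that it does not see. A game has $k$ actions, $d$ outcomes, a known loss matrix $L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in\Sigma^{k\times d}$. In each of $T\ge3$ rounds, an opponent picks an outcome $x_t$. The learner picks an action $A_t$ and is shown only $\Phi_{A_tx_t}$. The regret is
$$R_T=\max_a\mathbb E\Big[\sum_{t=1}^T(L_{A_tx_t}-L_{ax_t})\Big].$$
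Outcomes are i.i.d. in the *stochastic* regime, and may depend arbitrarily on the past in the *adversarial* regime. A best-of-both-worlds (BOBW) algorithm is nearly optimal in both without being told which one it faces.

Exploration by optimization (Lattimore and Szepesvári, 2020) is a general method for the adversarial regime. Follow-the-Regularized-Leader (FTRL) proposes weights $q$, and a convex program converts them into a sampling distribution $p$ and a loss estimator. The solution may have $p_a=0$ although $q_a>0$. This obstructs the usual stochastic analysis, which needs weight on a bad action to cause regret.

Tsuchiya et al. (2023a) obtained the first BOBW algorithm for locally observable games by adding the constraint $p\ge q/(2k)$. Later BOBW versions of ExO keep a constraint of this form (Tsuchiya et al., 2023b, 2024). These papers explain why their proofs need it. To our knowledge, the stochastic regret of the unrestricted algorithm has not been analyzed.

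**Table 1.** Regret upper bounds, omitting constant factors and additive terms independent of $T$. Here $\gamma$ is the margin of the optimal action. The other symbols are defined in Section 2.

| observability | algorithm | constraint | stochastic | adversarial |
|---|---|---|---|---|
| local | Lattimore and Szepesvári (2020) | none | – | $mk^{3/2}\sqrt{T\log k}$ |
| | Tsuchiya et al. (2023a) | $p\ge q/(2k)$ | $m^2k^4\log T\log(kT)/\Delta_{\min}$ | $mk^{3/2}\sqrt{T\log T\log k}$ |
| | Tsuchiya et al. (2024) | $p\ge q/2$ | $\sum_{a\ne a^*}m^2k^2\log T/\Delta_a$ | $mk^{3/2}\sqrt{T\log T}$ |
| | **Theorem 6(i)** | none | $m^2k^3\log T\log(kT)/(\gamma\Delta_{\min})$ | $mk^{3/2}\sqrt{T\log T\log k}$ |
| | **Theorem 6(ii)** | none | $m^2k^3\log T/(\gamma\Delta_{\min})$ | $mk^{3/2}\sqrt T$ |
| global | Tsuchiya and Ito (2024) | not ExO | $c_{\mathcal G}^2\log k\log T/\Delta_{\min}^2$ | $(c_{\mathcal G}T)^{2/3}(\log k)^{1/3}$ |
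| | **Theorem 6(iii)** | none | $c_{\mathcal G}^2k\log T/(\gamma\Delta_{\min})^2$ | $(c_{\mathcal G}T)^{2/3}k^{1/3}$ |

### 1.1 Contribution of This Study

**The restriction is unnecessary when the margin is positive** (Theorem 6). The algorithm of Tsuchiya et al. (2023a) then remains BOBW when its constraint is deleted, also under adversarial corruptions. With the Tsallis entropy and a fixed schedule, unrestricted ExO has the optimal dependence on $T$ in both regimes. In locally observable games this removes the factor $\sqrt{\log T}$ from the adversarial bound of Tsuchiya et al. (2024), and the horizon need not be known.

**The restriction can be necessary when the margin is zero** (Theorems 9 and 11). We give two non-degenerate locally observable games on which unrestricted ExO fails for every choice among its minimizers. The first defeats all three tunings of Theorem 6, provided the initial learning rate is small enough. The second shows that, for the Shannon entropy, no nonincreasing adaptive learning rate of at most $1/64$ repairs the algorithm. Restricted ExO is BOBW on both games.

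We do not claim failure in every game with zero margin. Our lower bounds concern exact minimizers, and their stochastic instances are point masses with constant gaps.

### 1.2 Technical Summary

Suppose that ExO plays the optimal action $a^*$ while $q$ has weight elsewhere. Then $a^*$ must be nearly as good as $q$ on every outcome. If the margin is positive, this forces $q$ to be *strictly* dominated by some mixed action. The value of the ExO program then contains a negative term, which takes the place of the missing regret in the self-bounding argument.

If the domination is only weak, neither mechanism operates. Using the dual of the program, we show that every minimizer can then treat a suboptimal action as an exact copy of $a^*$. The weights never concentrate, and the algorithm keeps paying for this.

### 1.3 Related Work

BOBW algorithms originate with Bubeck and Slivkins (2012). We use the Tsallis entropy and the self-bounding technique of Zimmert and Seldin (2021), and the entropy-based learning rate of Ito et al. (2022). For globally observable games, Dann et al. (2023) and Tsuchiya and Ito (2024) obtain better constants than ours by other algorithms.

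Lattimore and György (2021) extended ExO to general regularizers and connected it to the information ratio. Xu and Zeevi (2023) developed the Bayesian view of its solution. Lemma 7 is a version of this known duality. Our upper bounds use the water transfer construction of Lattimore and Szepesvári (2019, 2020). The gain from an action that dominates a mixture also drives the fast rates for prediction with abstention of Neu and Zhivotovskiy (2020).

## 2 Background

**Notation.** We write $\mathcal P(\mathcal B)$ for the distributions on $\mathcal B$, and $\mathcal P_k=\mathcal P([k])$. The vector $e_a$ is a standard basis vector, $\ell_a$ is row $a$ of $L$, and $\operatorname{osc}(z)=\max_cz_c-\min_cz_c$.

**Partial monitoring.** The *cell* of an action is the set of $\nu\in\mathcal P_d$ under which it is optimal. An action is *Pareto optimal* if its cell has dimension $d-1$, and *degenerate* if its cell is nonempty and of smaller dimension. Let $\Pi$ be the set of Pareto optimal actions. Their cells cover $\mathcal P_d$, so the maximum defining $R_T$ is attained in $\Pi$. Two of them are *neighbors* if their cells meet in dimension $d-2$.

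A game is *globally observable* if all neighbors $a,b$ admit a function $w_{ab}$ with
$$\sum_iw_{ab}(i,\Phi_{ix})=L_{ax}-L_{bx}\quad\text{for all }x.$$
It is *locally observable* if $w_{ab}(i,\cdot)$ can be taken to vanish for $i\notin\{a,b\}$. *Bandit games*, those with $\Phi=L$, are locally observable.

Throughout, the game is globally observable, has no degenerate actions and no two equal rows of $L$, and has $k_\Pi=|\Pi|\ge2$. Each row of $\Phi$ contains at most $m$ distinct symbols.

**Loss difference estimation.** A map $G:[k]\times\Sigma\to\mathbb R^\Pi$ is *unbiased* if $\sum_a(G(a,\Phi_{ax})_b-G(a,\Phi_{ax})_c)=L_{bx}-L_{cx}$ for all $b,c\in\Pi$ and all $x$.

**Lemma 1** (Lattimore and Szepesvári, 2019, 2020). *An unbiased map $G^\circ$ exists. In a locally observable game one can take $|w_{ab}|\le m$. Moreover, for each $\nu\in\mathcal P_d$, the neighbor graph on $\Pi$ has a rooted spanning tree in which the expected loss under $\nu$ does not increase toward the root.*

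We set $c_{\mathcal G}=\max\{1,k\max_{a,\sigma}\operatorname{osc}(G^\circ(a,\sigma))\}$.

**Intermediate regimes.** An environment satisfies a *$(\Delta,C,T)$ self-bounding constraint*, with $\Delta\in[0,1]^k$, if $R_T\ge\mathbb E\sum_t\Delta_{A_t}-C$. We assume that $\Delta$ vanishes at exactly one action $a^*$ and that $a^*\in\Pi$, and we put $\Delta_{\min}=\min_{a\neq a^*}\Delta_a$. The stochastic regime with a unique optimal action has $C=0$. Its corrupted version has $C$ proportional to the corruption level (Tsuchiya et al., 2023a).

## 3 Follow-the-Regularized-Leader

Fix $\alpha\in(0,1]$ and let $\psi(q)=\sum_{c\in\Pi}\varphi(q_c)$. Here $\varphi(u)=u-u^\alpha$ for $\alpha<1$ (Tsallis), and $\varphi(u)=u\log u$ for $\alpha=1$ (Shannon). Thus $\psi\le0$ and $\psi(e_c)=0$. Let $D$ be the Bregman divergence of $\psi$. FTRL computes
$$q_t=\arg\min_{q\in\mathcal P(\Pi)}\Big\langle\sum_{s<t}\hat y_s,q\Big\rangle+\beta_t\psi(q).\tag{1}$$
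The inverse learning rates $\beta_t$ are positive and nondecreasing, with $\beta_0=0$. They may depend on $T$, on past observations and on internal randomness.

Given $q$ and $\beta$, define the stability function
$$S(z)=\max_{r\in\mathcal P(\Pi)}\{\langle q-r,z\rangle-\beta D(r,q)\}.$$
It is nonnegative and vanishes only on constant vectors. For $p\in\mathcal P_k$, $y:[k]\times\Sigma\to\mathbb R^\Pi$, a comparator $c\in\Pi$ and an outcome $x$, let
$$F(c,x)=(p-e_c)^\top Le_x+\sum_ap_a\big\{\langle e_c-q,y(a,\Phi_{ax})\rangle+S(y(a,\Phi_{ax}))\big\}.$$
The unrestricted ExO program is
$$\omega(q,\beta)=\min_{p,y}\max_{c,x}F(c,x).\tag{2}$$
It is convex in $p$ and $G(a,\sigma)=p_ay(a,\sigma)$.

**Algorithm 1 (unrestricted ExO).** In round $t$:

1. Compute $q_t$ by (1).
2. Take any minimizer $(p_t,y_t)$ of (2) at $(q_t,\beta_t)$.
3. Draw $A_t\sim p_t$ and set $\hat y_t=y_t(A_t,\Phi_{A_tx_t})$.

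Adding a constant vector to $y(a,\sigma)$ changes neither $F$ nor the weights. For $\alpha=1$, (2) is the program of Lattimore and Szepesvári (2020), rescaled and already minimized over these constants. Every solution of their program therefore solves (2).

Let $r(a,\sigma)$ attain the maximum defining $S(y(a,\sigma))$. It is the next weight vector if $\beta$ stays fixed, and $y=\beta(\nabla\psi(q)-\nabla\psi(r))$ up to a constant. The three-point identity gives
$$\langle u-q,y\rangle+S(y)=\beta\{D(u,r)-D(u,q)\},\qquad u\in\mathcal P(\Pi).\tag{3}$$
For $\alpha=1$ and $u=e_c$, this is $\beta\log(q_c/r_c)$. By (3), the objective of (2) is lower semicontinuous in $(p,r)$ on a product of simplices, with $0\cdot\infty=0$. Hence a minimizer exists.

**Lemma 2.** *Every minimizer of (2) satisfies, for all $x$,*
$$(p-q)^\top Le_x+\sum_ap_aS(y(a,\Phi_{ax}))\le\omega(q,\beta).\tag{4}$$
*Algorithm 1 satisfies $R_T\le\mathbb E\sum_t\{\omega(q_t,\beta_t)+(\beta_t-\beta_{t-1})|\psi(q_t)|\}$.*

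**Proof.** Averaging $F(c,x)\le\omega$ over $c\sim q$ gives (4). The standard FTRL inequality is
$$\sum_t\langle q_t-e_c,\hat y_t\rangle\le\sum_t\{S_t(\hat y_t)+(\beta_t-\beta_{t-1})|\psi(q_t)|\}.$$
Combine it with $F(c,x_t)\le\omega(q_t,\beta_t)$ and take expectations. ∎

Proofs not given in the text are in Appendix A.

## 4 Positive Margin Case

### 4.1 The Margin

Let
$$s(q)=\max_{p\in\mathcal P_k}\min_x(q-p)^\top Le_x\ \ge0$$
be the amount by which $q$ is strictly dominated. The *margin* of $a\in\Pi$ is
$$\gamma(a)=\min_{q\in\mathcal P(\Pi\setminus\{a\})}\max\Big\{s(q),\ \max_x(e_a-q)^\top Le_x\Big\}\in[0,1].$$
It vanishes exactly when $a$ weakly dominates a mixture of other Pareto optimal actions that no mixed action strictly dominates.

**Proposition 3.** *We have $\gamma(a)>0$ in each of the following cases.*

- *(a) All square submatrices of $(L_{bx}-L_{ax})_{b\ne a,\,x}$ are nonsingular. This holds for Lebesgue-almost every $L$.*
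- *(b) Some outcome has loss vector $e_a$, as in bandits with all binary loss vectors. Then $\gamma(a)=1$.*
- *(c) There are two outcomes.*
- *(d) The game is dynamic pricing: $d=k$ and, up to scale, $L_{ax}=x-a$ for $x\ge a$ and $L_{ax}=c_0>0$ for $x<a$.*

### 4.2 Self-Bounding without a Restriction

The first lemma shows that strict domination lowers the value of (2).

**Lemma 4.** *Let $j$ maximize $q_j$ and put $\rho=1-q_j$. Then $\omega(q,\beta)\le u-s(q)/2$ in the following cases.*

*(a) The game is locally observable, $\alpha\in\{1/2,1\}$, $\beta\ge832mk$, and*
$$u=\Big(\frac{208mk}\beta\Big)^{1/\alpha}+\frac{112m^2k^2}\beta\sum_{c\in\Pi\setminus\{j\}}q_c^{1-\alpha}.$$

*(b) $\alpha=2/3$, $\beta\ge(52c_{\mathcal G})^2$, and $u=26c_{\mathcal G}(\rho^{2/3}\beta^{-1/2}+\beta^{-3/2})$.*

Let $u_t$ be this bound in round $t$, and set
$$M=\mathbb E\sum_t\{u_t+(\beta_t-\beta_{t-1})|\psi(q_t)|\},\qquad\bar Q=\mathbb E\sum_t(1-q_{ta^*}).$$
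The restriction is normally used to bound $\bar Q$ by the regret. The next lemma bounds $\bar Q$ by $M$ instead, which is enough.

**Lemma 5.** *We always have $R_T\le M$. Under a self-bounding constraint,*
$$\gamma(a^*)\Delta_{\min}\bar Q\le3(M+C).$$

**Proof.** Lemmas 2 and 4 give $R_T+\frac12\mathbb E\sum_ts(q_t)\le M$. This proves the first claim. Under the constraint it also gives
$$\Delta_{\min}\mathbb E\sum_t(1-p_{ta^*})+\tfrac12\mathbb E\sum_ts(q_t)\le M+C.\tag{5}$$

Write $q_t=(1-\rho_t)e_{a^*}+\rho_tq'$ with $q'_{a^*}=0$. Replacing $q'$ by a mixed action that dominates it shows that $s(q_t)\ge\rho_ts(q')$. By (4), for every $x$,
$$\rho_t(e_{a^*}-q')^\top Le_x=(e_{a^*}-p_t)^\top Le_x+(p_t-q_t)^\top Le_x\le1-p_{ta^*}+u_t.$$
Hence $\gamma(a^*)\rho_t\le s(q_t)+1-p_{ta^*}+u_t$. Summing and using (5) gives $\gamma(a^*)\bar Q\le2(M+C)/\Delta_{\min}+M$. ∎

### 4.3 Regret Analysis

**Theorem 6.** *Run Algorithm 1 with one of the following tunings. In (i) and (ii), assume that the game is locally observable and $B\ge832mk$.*

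*(i) $\alpha=1$ and $\beta_t=\max\{B,\beta'_t\}$, where*
$$\beta'_1=c_1=mk^{3/2}\sqrt{\frac{\log T}{\log k_\Pi}},\qquad\beta'_{t+1}=\beta'_t+\frac{c_1}{\sqrt{W_t}},\qquad W_t=1+\sum_{s\le t}\frac{|\psi(q_s)|}{\log k_\Pi}.$$

*(ii) $\alpha=1/2$ and $\beta_t=B+mk\sqrt t$.*

*(iii) $\alpha=2/3$ and $\beta_t=B+(c_{\mathcal G}t)^{2/3}$, with $B\ge(52c_{\mathcal G})^2$.*

*In the adversarial regime, up to an additive $O(B\sqrt k)$, the respective regrets are*
$$O\big(mk^{3/2}\sqrt{T\log T\log k}\big),\qquad O\big(mk^{3/2}\sqrt T\big),\qquad O\big((c_{\mathcal G}T)^{2/3}k^{1/3}\big).$$
*Under a $(\Delta,C,T)$ self-bounding constraint with $\gamma=\gamma(a^*)>0$,*
$$R_T=O\big(\mathcal R+C^\theta\mathcal R^{1-\theta}+B\sqrt k\big).$$
*Here $\theta=1/2$ in (i) and (ii), $\theta=2/3$ in (iii), and $\mathcal R$ is respectively*
$$\frac{m^2k^3\log T\log(kT)}{\gamma\Delta_{\min}},\qquad\frac{m^2k^3\log T}{\gamma\Delta_{\min}},\qquad\frac{c_{\mathcal G}^2k\log T}{(\gamma\Delta_{\min})^2}.$$

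Tuning (i) is the learning rate of Tsuchiya et al. (2023a).

**Proof.** Put $\rho_t=1-q_{ta^*}$, where in the adversarial regime $a^*$ is any element of $\Pi$. Suppose that $M\le K\bar Q^\theta+K_0$. Lemma 5 gives $M\le K(3(M+C)/(\gamma\Delta_{\min}))^\theta+K_0$, and therefore
$$M=O\big(\mathcal R+C^\theta\mathcal R^{1-\theta}+K_0\big),\qquad\mathcal R=\big(K/(\gamma\Delta_{\min})^\theta\big)^{1/(1-\theta)}.$$
It remains to bound $M$.

(i) Here $u_t=O(m^2k^3/\beta_t)$ and $\beta_t\ge c_1t/\sqrt{W_T}$. Since $W_t\le2W_{t-1}$,
$$\sum_{t\ge2}(\beta_t-\beta_{t-1})|\psi(q_t)|\le\sqrt2c_1\log k_\Pi\sum_{t\ge2}\frac{W_t-W_{t-1}}{\sqrt{W_t}}\le3c_1\sqrt{W_T}\log k_\Pi.$$
Thus $M=O\big(mk^{3/2}\sqrt{\mathbb E[W_T]\log k_\Pi\log T}+B\log k\big)$. The adversarial bound follows from $W_T\le T+1$.

We also have $|\psi(q_t)|\le\rho_t\log(ek/\rho_t)\le\rho_t\log(ekT)+1/T$. So we may take $K=O(mk^{3/2}\sqrt{\log T\log(kT)})$ and $K_0=O(K+B\log k)$.

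(ii), (iii) Here $\theta=\alpha$ and $|\psi(q_t)|\le k^{1-\alpha}\rho_t^\alpha$. Lemma 4 gives
$$M=O\Big(K'\,\mathbb E\sum_tt^{\alpha-1}\rho_t^\alpha+\log T+B\sqrt k\Big),$$
with $K'=mk^{3/2}$ in (ii) and $K'=(c_{\mathcal G}^2k)^{1/3}$ in (iii). The expected sum is $O(T^\alpha)$. By Hölder's inequality it is also at most $\bar Q^\alpha(1+\log T)^{1-\alpha}$. ∎

## 5 Zero Margin Case

### 5.1 The Dual Program

Let $\lambda$ be a distribution on pairs $(c,x)$, and let $\lambda^{a\sigma}$ be the law of $c$ given $\Phi_{ax}=\sigma$. Define
$$\Lambda_a(\lambda)=\mathbb E_\lambda\big[L_{ax}-L_{cx}-\beta D(\lambda^{a\Phi_{ax}},q)\big].$$
The next lemma also applies when (2) is taken over a subset of the outcomes.

**Lemma 7.** *Each $\Lambda_a$ is concave, and $\omega=\max_\lambda\min_a\Lambda_a(\lambda)$. For any maximizer $\lambda$ and any minimizer of (2):*

- *(a) $p_a>0$ implies $\Lambda_a(\lambda)=\omega$;*
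- *(b) $r(a,\sigma)=\lambda^{a\sigma}$ whenever $p_a>0$ and $\lambda(\Phi_{ax}=\sigma)>0$;*
- *(c) $F(c,x)=\omega$ on the support of $\lambda$.*

Both games below are bandit games in which every arm is uniquely optimal at some outcome. They are therefore non-degenerate and locally observable, with $\Pi=[k]$. We call an outcome *revealing* if every arm's symbol identifies it. The estimator at such an outcome can be chosen separately from the rest.

**Lemma 8.** *Let $\Pi=[k]$ and $J(x)=(p-q)^\top Le_x+S(Le_x)$. Then $\max_cF(c,x)\ge J(x)$. If $y(a,\Phi_{ax})=Le_x$ for all $a$, then $F(c,x)=J(x)$ for all $c$.*

### 5.2 Lower Bound for the Shannon and Tsallis Entropies

Let $\mathcal G_3$ be the three-armed bandit game whose outcomes are the loss vectors
$$z_0=(0,0,0),\quad z_1=(1,1,1),\quad w=(0,0,1),\quad x^*=(0,1,1),$$
$$v_2=(0.2,0.1,0.6),\quad v_3=(0.4,0.5,0.2).$$
The last two are revealing. Arm 1 weakly dominates $q$ when $1/4\le q_3/q_2\le1/2$. The outcome $z_0$ rules out strict domination, so $\gamma(1)=0$.

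**Theorem 9.** *For each $\alpha\in(0,1]$ there are $B^\star,c^\star>0$ with the following property. Run Algorithm 1 on $\mathcal G_3$ with $\beta_1\ge B^\star$ and with $\beta_t\ge b$ for all $t>T/2$, where $b$ is deterministic. If every outcome is $x^*$, then*
$$R_T\ge c^\star\min\{b,T\}.$$

This instance has $\Delta_{\min}=1$. For $B\ge B^\star$, all three tunings of Theorem 6 suffer $\Omega(\sqrt T)$ regret on it.

The proof shows that learning stops once $q$ is well inside the dominated region. Each increase of $\beta_t$ pulls $q$ back toward the uniform distribution, and returning to the region costs regret.

**Lemma 10.** *There is a constant $\kappa$, depending only on $\alpha$, such that the following holds for $\beta\ge\kappa$, $q_1=q_2$ and $0.3\le q_3/q_2\le2$. Take any minimizer of (2). Let $\hat y$ be the estimate at outcome $x^*$ when $A\sim p$, and let $\delta=\hat y_3-\hat y_1$. Then:*

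- *(a) $\hat y_1=\hat y_2$;*
- *(b) $|\delta|\le\kappa(p_3+\mathbb 1[A=3])$ and $\mathbb E\delta\ge p_3$;*
- *(c) $p_3=0$ if $q_3/q_2\le0.4$, and $p_3\ge1/32$ if $q_3/q_2\ge3/4$.*

**Proof of Theorem 9.** Put $Z_t=\sum_{s<t}(\hat y_{s3}-\hat y_{s1})$ and
$$g(\xi)=\varphi'\Big(\frac1{2+\xi}\Big)-\varphi'\Big(\frac\xi{2+\xi}\Big).$$
The function $g$ is strictly decreasing, with $g(1)=0$. As long as the estimates of arms 1 and 2 have agreed, (1) gives $q_{t1}=q_{t2}$ and $Z_t=\beta_tg(q_{t3}/q_{t2})$.

Let $\tau$ be the first $t$ with $Z_t<g(2)B^\star$. We check by induction that Lemma 10 applies at every $t<\tau$. The definition of $\tau$ gives $q_{t3}/q_{t2}\le2$. By (b) and (c), $Z_t$ moves only when $Z_t<g(0.4)\beta_t$, and then by at most $2\kappa$. For large $B^\star$ it follows that
$$Z_t\le g(0.4)\beta_t+2\kappa\le g(0.3)\beta_t,$$
so $q_{t3}/q_{t2}\ge0.3$. Part (a) preserves the agreement of arms 1 and 2.

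By (b), the increments of $Z_t$ have conditional mean at least $p_{t3}$ and conditional second moment at most $4\kappa^2p_{t3}$. So $\exp(-\mu Z_{t\wedge\tau})$ is a supermartingale for a small constant $\mu>0$. For large $B^\star$, Ville's inequality gives
$$\Pr(\tau<\infty)\le\exp(\mu g(2)B^\star)\le1/2.$$

Let $N=\sum_{t\le T}(p_{t3}+\mathbb 1[A_t=3])$ and suppose that $\tau=\infty$. If $Z_t\ge g(3/4)b$ for some $t\le T$, then (b) gives $N\ge g(3/4)b/\kappa$. Otherwise $q_{t3}/q_{t2}\ge3/4$ for all $t\in(T/2,T]$, and (c) gives $N\ge T/64$. The theorem follows from $\mathbb EN\le2R_T$. ∎

### 5.3 Lower Bound for Adaptive Learning Rates

An adaptive rule could escape Theorem 9 by keeping $\beta_t$ small on that instance. The next game closes this possibility for the Shannon entropy. Let $\mathcal G_4$ be the four-armed bandit game with the following loss vectors, in units of $1/16$:
$$u_+=(4,4,4,8),\quad u_-=(4,4,4,0),\quad u'_+=(8,8,8,12),\quad u'_-=(8,8,8,4),$$
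$$x^*=(4,8,8,8),\quad v_2=(2,0,16,2),\quad v_3=(1,16,0,1).$$
Again $v_2$ and $v_3$ are revealing.

Let $T=2n$. Write $R^{\rm sto}_T$ for the regret when every outcome is $x^*$, an instance with $\Delta_{\min}=1/4$. Write $R^{\rm adv}_T$ for the regret on $n$ copies of $u_+$ followed by $n$ copies of $v_2$.

**Theorem 11.** *There is a universal $c^\star>0$ such that Algorithm 1 on $\mathcal G_4$, with $\alpha=1$ and any rule for choosing nondecreasing $\beta_t\ge64$, satisfies*
$$R^{\rm adv}_T\big(1+R^{\rm sto}_T\log T\big)\ge c^\star T.$$

In particular, polylogarithmic stochastic regret forces nearly linear adversarial regret.

**Lemma 12.** *Let $\alpha=1$, $\beta\ge64$ and $q_1=q_2=q_3$. Every minimizer of (2) in $\mathcal G_4$ has $p_2=p_3=0$, and its updates at $x^*$ keep the first three weights equal. If $q_4\le1/(1600\beta^2)$, then also $p_4=0$.*

**Proof of Theorem 11.** Write $\eta=1/\beta$. Taking $p=q$ and $y(a,\sigma)=\sigma e_a/q_a$ gives the usual bandit bound $\omega\le k\eta/2=2\eta$ for every $q$.

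Arms 1 and 4 cannot distinguish $x^*$ from $u_+$. By Lemma 12, the first $n$ rounds therefore have the same law in both environments, and so does $b=\min\{\beta_{n+1},T\}$. We split each round into the *update* from $q_t$ to $r$ and the *rescaling* from $\beta_t$ to $\beta_{t+1}$.

*Step 1: small $b$ causes stochastic regret.* Let $Y=\log(1/q_4)$ and $h=\eta/4$, so that $\eta\omega\le h/8$. Let $\delta^1$ and $\delta^4$ be the changes in $Y$ from the updates after arms 1 and 4. Apply (3) to the constraints $F(4,u_\pm)\le\omega$. At $u_-$, use the fact that an updated weight is at most one. This gives
$$(1-p_4)\delta^1+p_4\delta^4\le2h,\qquad(1-p_4)\delta^1\le-h/2+p_4(h+Y).\tag{6}$$

Rescaling moves the weight of arm 4 toward $1/4$ without crossing it. So it increases $Y$ only if $q_{t+1,4}\ge1/4$, and then by at most $\log4$. In that case (4) at $u_-$ gives $p_{t+1,4}\ge1/4-8\eta_{t+1}\ge1/8$. Put $N=\mathbb E\sum_{t\le T}p_{t4}=4R^{\rm sto}_T$. The expected total increase of $Y$ from rescaling in the first $n$ rounds is then at most $12N$.

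Consider the rounds $t\le n$ with $\beta_t\le T$. They form an initial segment, and membership is known at the start of each round. Call such a round *active* if $Y_t<\bar Y=\log(1600T^2)$, and *dormant* otherwise. Let $\mathcal A$ and $\mathcal D$ be the expected sums of $h_t$ over the two kinds of round.

In a dormant round, $p_4=0$ by Lemma 12, and by (6) the update lowers $Y$ by at least $h/2$. In an active round, the update raises $Y$ by at most $2h$ in expectation. Since $Y\ge0$,
$$\mathcal D/2\le\log4+2\mathcal A+12N.$$

Now consider $\min\{Y,\bar Y\}$. A dormant update does not raise it. By (6), an active update changes it in expectation by at most $(1-p_4)\delta^1+p_4\bar Y\le-h/2+3p_4\bar Y$. Hence
$$\mathcal A/2\le\log4+3\bar YN+12N.$$

The sum of $\eta_t$ over the rounds considered is at least $n/b-1/2$. Combining the last two displays,
$$n\,\mathbb E[1/b]=O(1+R^{\rm sto}_T\log T).\tag{7}$$

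*Step 2: large $b$ causes adversarial regret.* Arm 2 has the smallest loss in every round, and $q_{n+1,2}\le1/3$. By (3), every update satisfies $\mathbb E\log(q_c/r_c)\le\eta(\omega+1)\le2\eta$ for all $c$. The inequality $q_c-r_c\le q_c\log(q_c/r_c)$, summed over $c\ne2$, and Pinsker's inequality give
$$\mathbb E[r_2-q_2]\le2\eta,\qquad\mathbb E(r_2-q_2)^2\le\eta.$$
So an update raises $\Gamma=(q_2-1/2)_+^2$ by at most $3\eta$ in expectation. Rescaling does not raise $\Gamma$: an arm of weight above $1/2$ has the smallest cumulative estimate, so its weight decreases with $\beta$.

Condition on the history up to the choice of $\beta_{n+1}$. For $0\le i\le\beta_{n+1}/96$ we get $\mathbb E\Gamma_{n+1+i}\le1/32$. Hence $q_2\le3/4$ in that round with probability at least $1/2$. On this event, (4) at $v_3$ gives
$$p_2\le q_2+(1-q_2)/16+2\eta\le7/8,$$
so the round contributes regret at least $1/64$. Therefore $R^{\rm adv}_T=\Omega(\mathbb Eb)$. Combine this with (7) and $\mathbb E[b]\,\mathbb E[1/b]\ge1$. ∎

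## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 3

Part (b) is immediate. Suppose that $\gamma(a)=0$, attained at $q$ with support $I$. Then $\ell_a\le L^\top q$ coordinatewise and $s(q)=0$. By the minimax theorem, some $\mu\in\mathcal P_d$ makes every action in $I$ optimal. Then $a$ is also optimal under $\mu$, and $\ell_a=L^\top q$ on the support $X$ of $\mu$.

(a) The matrix $(L_{bx}-L_{ax})_{b\in I,x\in X}$ has $\mu$ in its right kernel and $q$ in its left kernel. All its maximal square submatrices are therefore singular. Each minor is a nonzero polynomial in $L$, which gives the almost-everywhere claim.

(c) Take $b\in I$. If $|X|=2$, then $\ell_a=L^\top q$, so $b$ is optimal on the whole cell of $a$. This forces $\ell_a=\ell_b$. If $|X|=1$, the distinct rows $\ell_a$ and $\ell_b$ agree in one coordinate, so they cannot both be Pareto optimal.

(d) Let $b=\min I$. If $b<a$, then at outcome $b$ the mixture loses $c_0(1-q_b)$, while $a$ loses $c_0$. If $b>a$, then at outcome $k$ every action in $I$ loses less than $a$. Both cases contradict $\ell_a\le L^\top q$. ∎

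### A.2 Proof of Lemma 4

For $\alpha\in\{1/2,2/3,1\}$ we first show that
$$\max_cq_c^{1-\alpha}|z_c|\le\frac\beta{26}\quad\Longrightarrow\quad S(z)\le\frac7\beta\sum_cq_c^{2-\alpha}z_c^2.\tag{8}$$
Bound $S$ by maximizing separately over each $r_c\ge0$. On $(0,2q_c]$ we have $\varphi''\ge q_c^{\alpha-2}/13$, so the $c$-th term there is at most
$$|r_c-q_c||z_c|-\beta q_c^{\alpha-2}(r_c-q_c)^2/26.$$
The term is concave in $r_c$, zero at $q_c$ and nonpositive at $2q_c$. Its maximum thus lies in $[0,2q_c]$, and (8) follows.

For unbiased $G$ and $p>0$, the value $F(c,x)$ equals the left side of (4) for every $c$. By the minimax theorem, it suffices to find, for each $\nu\in\mathcal P_d$, such a pair whose $\nu$-average is at most $u-s(q)/2$. Let $p^s$ attain $s(q)$. We use
$$p=\tfrac12p^s+(\tfrac12-\epsilon)\tilde p+\epsilon\mathbf 1/k,$$
where $\tilde p$ satisfies $(\tilde p-q)^\top L\nu\le0$. Then $(p-q)^\top L\nu\le\epsilon-s(q)/2$, and it remains to bound the stability terms.

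(a) Take the tree of Lemma 1. Obtain $\tilde p$ by spreading each $q_c$ uniformly over $c$ and its ancestors. Let $G(\cdot,\cdot)_c$ be the sum of the functions $w_{ab}$ along the tree path from $c$ to $j$. Then $G$ is unbiased and $G(\cdot,\cdot)_j=0$. The entry $G(i,\sigma)_c$ vanishes for $i$ off the path, and is at most $2m$ in absolute value.

Put $\epsilon=(208mk/\beta)^{1/\alpha}\le1/4$. Each $i$ on the path is $c$, $j$ or an ancestor of one of them, so $\tilde p_i\ge q_c/k$. Hence
$$p_i\ge\max\{q_c,\epsilon\}/(4k)\ge q_c^{1-\alpha}\epsilon^\alpha/(4k),$$
and (8) applies to $z=G(i,\sigma)/p_i$. The stability terms sum to at most
$$\frac7\beta\sum_{c\ne j}q_c^{2-\alpha}\cdot k\cdot4m^2\cdot\frac{4k}{q_c}=\frac{112m^2k^2}\beta\sum_{c\ne j}q_c^{1-\alpha}.$$

(b) Take $\tilde p=q$, $G_c=G^\circ_c-G^\circ_j$ and $\epsilon=u/2\le1/2$. The AM–GM inequality gives $\epsilon\ge26c_{\mathcal G}\rho^{1/3}/\beta$. Since $|G(i,\sigma)_c|/p_i\le c_{\mathcal G}/\epsilon$ and $q_c\le\rho$ for $c\ne j$, (8) applies. The stability terms sum to at most $7c_{\mathcal G}^2\rho^{4/3}/(\beta\epsilon)\le\epsilon$. ∎

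### A.3 Proofs of Lemmas 7 and 8

Both sides of (3) are affine in $u$, so
$$\mathbb E_\lambda F=\sum_ap_a\Big\{\Lambda_a(\lambda)+\beta\,\mathbb E_\lambda D\big(\lambda^{a\Phi_{ax}},r(a,\Phi_{ax})\big)\Big\}.$$
The divergence terms have infimum zero over $r$. Thus $\Lambda_a$ is an infimum of linear functions of $\lambda$, and the minimax theorem gives the formula for $\omega$.

For a maximizer $\lambda$ and a minimizer of (2), the left side is at most $\omega$, while every $\Lambda_a(\lambda)$ is at least $\omega$. Equality therefore holds throughout, which gives (a)–(c) of Lemma 7.

For Lemma 8, let $u$ attain the maximum defining $S(Le_x)$. By (3) and $D\ge0$,
$$\sum_cu_cF(c,x)\ge(p-u)^\top Le_x-\beta D(u,q)=J(x).$$
The second claim follows by substitution. ∎

### A.4 Proof of Lemma 10

Implicit constants depend only on $\alpha$, and $\beta$ is taken large. The assumptions give $\min_cq_c\ge0.13$, $q_2\ge1/4$ and $q_3\le1/2$. We have
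$$\frac{\operatorname{osc}(z)-O(1)}\beta\le S(z)\le\frac{O(\operatorname{osc}(z)^2)}\beta.\tag{9}$$
The upper bound follows from strong convexity. For the lower bound, move mass $1/\beta$ from a largest coordinate of $z$ to a smallest one.

Put $\pi'=q_3-q_2/2+5S(Le_{v_3})$ and $\pi=\max\{\pi',0\}$. Then $q_3-\pi\ge0.3q_2$, and
$$J(v_3)=0.1p_2+0.2(\pi'-p_3).$$
Moreover,
$$p_2=0,\ p_3\le\pi\quad\Longrightarrow\quad J(v_2)\le0.1q_2-0.4(q_3-\pi)+O(1/\beta)<0.\tag{10}$$
By (4) at $z_0$, the value is nonnegative on any set of outcomes containing $z_0$.

**Case $\pi=0$.** Take $p=e_1$, with $y=0$ on the symbols 0 and 1, and with the true loss vector at the revealing outcomes. By Lemma 8 and (10), this shows that $\omega=0$.

For any minimizer, (4) at $z_0$ and $z_1$ forces $y(a,0)$ and $y(a,1)$ to be constant whenever $p_a>0$. Then $F(1,x^*)=1-p_1\le0$. Hence $p=e_1$ and $\hat y$ is constant, which proves (a) and (b).

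**Case $\pi>0$.** First consider (2) on $X=\{z_0,z_1,w,v_3\}$, with value $\omega_X$. If $\omega_X=0$, the preceding argument gives $F(1,w)=p_3\le0$. Then $J(v_3)>0$, contradicting Lemma 8. So $\omega_X>0$.

*The dual solution.* Swapping comparators 1 and 2 on the outcomes $z_0,z_1,w$ leaves every $\Lambda_a$ unchanged. This holds because $q_1=q_2$, the two arms have equal losses there, and $v_3$ is revealing. By concavity, some maximizer $\lambda$ is invariant under the swap.

This $\lambda$ gives positive mass to $v_3$, since otherwise arm 1 is always optimal and $\Lambda_1\le0$. It gives positive mass to $w$, since otherwise $\Lambda_3\le0$.

*The minimizers.* Arms 1 and 2 induce the same partition of $X$, so $\Lambda_2=\Lambda_1+0.1\lambda(v_3)>\omega_X$. By Lemma 7(a), $p_2=0$. Replacing the estimator at $v_3$ by the true loss vector preserves optimality, so Lemma 7(c) gives
$$\omega_X=0.2(\pi-p_3).\tag{11}$$

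In particular $p_3\le\pi$, and by (10) a minimizer on $X$ extends to $v_2$. It also satisfies $F(c,x^*)\le F(c,w)$, because $p_2=0$. Thus $\omega=\omega_X$, and every minimizer of the full program is a minimizer on $X$.

At $x^*$, arms 1 and 3 see the same symbols as at $w$, and $\lambda(w)>0$. Lemma 7(b) and the symmetry of $\lambda$ now give (a).

*The value.* Take $p=(1-\pi,0,\pi)$, the true loss vector at $v_3$, and
$$y(\cdot,0)=0,\qquad y(3,1)=\frac{e_3}{q_3},\qquad y(1,1)=-\frac{\pi e_3}{(1-\pi)q_3}.$$
Then $F(c,v_3)=0$. Apart from its stability terms, $F$ is zero at $z_0$ and $z_1$, and equals $\mathbb 1[c=3](\pi/q_3-1)\le0$ at $w$. By (9), $\omega=O(\pi/\beta)$. Together with (11), every minimizer has $\pi/2\le p_3\le\pi\le1/2$ and $\omega=O(p_3/\beta)$.

*The estimates.* Return to an arbitrary minimizer. By (4) at $z_0$ and $z_1$, we have $S(y(3,\sigma))=O(1/\beta)$ for $\sigma\in\{0,1\}$. So $\operatorname{osc}(y(3,\sigma))=O(1)$ by (9).

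Let $\bar y=p_1y(1,0)+p_3y(3,0)$. The constraints at $z_0$ give $\bar y_c-\langle q,\bar y\rangle\le\omega$ for all $c$, so $\operatorname{osc}(\bar y)=O(\omega)$. Since $p_1\ge1/2$, it follows that $\operatorname{osc}(y(1,0))=O(p_3)$. This proves the first part of (b).

Finally, $F(1,x^*)\le\omega$ and (a) give $q_3\mathbb E\delta\ge p_3-\omega\ge p_3/2$. Hence $\mathbb E\delta\ge p_3$.

**Part (c).** If $q_3/q_2\le0.4$, then $\pi=0$. If $q_3/q_2\ge3/4$, then $\pi\ge q_2/4\ge1/16$. ∎

### A.5 Proof of Lemma 12

Consider the *merged* game with actions $\{\mathsf A,4\}$, weights $(1-q_4,q_4)$ and outcomes $\pm$. The loss of action 4 exceeds that of $\mathsf A$ by $\pm1/4$. Action 4 sees the sign, and $\mathsf A$ sees nothing. Let $\omega'$ be the value of (2) in this game. Averaging (4) over the two signs gives $\omega'\ge0$.

*Lifting a primal solution.* Play arm 1 in place of $\mathsf A$, split the updated weight of $\mathsf A$ equally among arms 1–3, and treat $u_\pm$ and $u'_\pm$ alike. This reproduces the merged constraints and gives $F(c,x^*)\le F(c,u_+)$.

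At $v_2$, use the true loss vector. Since $q_2=q_3$,
$$J(v_2)=\beta\log\big(q_1+q_4+q_2e^{1/(8\beta)}+q_3e^{-7/(8\beta)}\big)\le0.$$
The same holds at $v_3$, with exponents $1/(16\beta)$ and $-15/(16\beta)$. Hence $\omega\le\omega'$.

*Lifting a dual solution.* Replace comparator $\mathsf A$ by a uniform element of $\{1,2,3\}$, and choose between $u_\pm$ and $u'_\pm$ with an independent fair coin. Equal splitting preserves relative entropy, so $\Lambda_1=\Lambda_2=\Lambda_3=\Lambda_{\mathsf A}$ and $\Lambda_4$ is unchanged. Thus $\omega=\omega'$, and the lift of any merged maximizer is a maximizer.

*The minimizers.* A merged maximizer gives positive mass to $(\mathsf A,+)$. Otherwise action 4 never loses more than the comparator. Either it sometimes loses less, or the comparator is always 4 and the divergence term is positive. In both cases $\Lambda_4<0\le\omega'$, a contradiction.

Consequently, every symbol seen at $x^*$ or $u_+$ has positive probability under the lift. By Lemma 7(b), the corresponding updates are posteriors, and these have equal first three coordinates. For arms 2 and 3, the posterior is the same at both outcomes. Therefore
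$$F(1,x^*)=F(1,u_+)+(p_2+p_3)/4.$$
Lemma 7(c) gives $F(1,u_+)=\omega$, so $p_2=p_3=0$.

*Small $q_4$.* Put $h=1/(4\beta)$ and suppose that $q_4\le h^2/100$. Define
$$\zeta=\log(1-q_4+q_4e^h),\qquad\varrho=q_4e^{h-\zeta}\le h^2/50.$$
Always playing $\mathsf A$ and updating the weight of action 4 to $\varrho$ shows that $\omega'\le\beta\zeta$.

Let $\lambda$ put mass $1-\varrho$ on $(\mathsf A,+)$ and mass $\varrho$ on $(4,-)$. With $H$ the binary entropy,
$$\Lambda_{\mathsf A}=\beta\zeta,\qquad\Lambda_4=\beta\zeta+\beta\{h(1-2\varrho)-H(\varrho)\}.$$
Since $H(\varrho)\le2\sqrt\varrho<h(1-2\varrho)$, this $\lambda$ is a maximizer with $\Lambda_4>\omega$. Applying Lemma 7(a) to its lift gives $p_4=0$. ∎
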